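# FAST IMPORTANCE SAMPLING FOR BINARY CONTINGENCY TABLES WITH ARBITRARY MARGINS

Claude

*Autonomous unpublished manuscript*

We study the problem of counting the $m\times n$ binary tables with positive row sums $r_i$, positive column sums $c_j$ and total $d$. Blanchet [*Ann. Appl. Probab.* **19** (2009) 949–982] proved that sequential importance sampling attains relative error $\varepsilon$ with probability $1-\delta$ in $O(d^3\varepsilon^{-2}\delta^{-1})$ operations, provided that the $r_i$ are bounded, $\max_j c_j=o(d^{1/2})$ and $\sum_j c_j^2=O(d)$. Under a further restriction, $\delta^{-1}$ becomes $\log(\delta^{-1})$. Using a different estimator, we remove these assumptions and lower the exponent of $d$ from $3$ to $5/2$. For all margins, our algorithm uses
$$O\big(\min(m,n,d^{1/2})\,d^2\varepsilon^{-2}\log^{16}(d/\varepsilon)\log(\delta^{-1})\big)$$
unit-cost arithmetic operations. It combines Markov chain moves with importance sampling along a random sequence of row sums, which is obtained by sorting the columns of a random table.

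**1. Introduction.** Importance sampling is widely used to count 0–1 matrices with prescribed margins, also known as binary contingency tables. The task is to estimate the number $\mu(\mathbf r,\mathbf c)$ of solutions of
$$\sum_{j=1}^n x_{ij}=r_i\quad(1\le i\le m),\qquad \sum_{i=1}^m x_{ij}=c_j\quad(1\le j\le n),\qquad x_{ij}\in\{0,1\}.$$
We measure the size of an instance by $d=\sum_i r_i=\sum_j c_j$.

Chen et al. (2005) proposed a sampler that fills the table one column at a time. Blanchet (2009) showed that it reaches relative error $\varepsilon$ with probability $1-\delta$ in $O(d^3\varepsilon^{-2}\delta^{-1})$ operations when $\max r_i=O(1)$, $\max c_j=o(d^{1/2})$ and $\sum c_j^2=O(d)$. He obtained $O(d^3\varepsilon^{-2}\log(\delta^{-1}))$ when, in addition, $\max c_j=o(d^{1/4-\delta_0})$ for some $\delta_0>0$. For general margins, a closely related sampler can need exponentially many replications [Bezáková et al. (2012)].

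Our main result, Theorem 2, holds for all margins and has cost $d^{5/2}\varepsilon^{-2}\log(\delta^{-1})$, up to a power of $\log(d/\varepsilon)$.

The strategy has three parts. First, we draw one nearly uniform table and push its ones upward at random until every column is sorted. This gives a sequence of row sums leading from $\mathbf r$ to an instance with exactly one table. Second, we steer other tables through the same sequence, in both directions. Their likelihood ratios estimate ratios of counts. Because the sequence was generated by a random table, relative entropies along it add in expectation, and we prove that their total is at most $d^{1/2}$, up to logarithms. Hence about $d^{1/2}$ segments, with about $d^{1/2}\varepsilon^{-2}$ replications each, are enough. Third, we regenerate tables between replications with a Markov chain that relaxes in about $d^{3/2}$ operations.

Polynomial algorithms for arbitrary margins are known. The annealing method of Bezáková, Bhatnagar and Vigoda (2007) takes roughly $(mn)^2d^3\max_{i,j}(r_i,c_j)$ operations. The problem also reduces to a permanent of order $O(mn)$ [see Jerrum, Sinclair and Vigoda (2004)]. The recent algorithm of Chen, Guo, Vigoda and Yang (2026) then takes $(mn)^3$ operations for fixed $\varepsilon$, up to logarithms. Since $d\le mn$, our bound improves on both for all margins. For special sparse classes faster methods exist [Bayati, Kim and Saberi (2010)], and we do not improve on those.

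Our proof relies on the three-row inequality with which Fu, Qin and Wang (2026) established rapid mixing of the swap chain for all margins. We also use the expansion of a squared generator from their paper and from Caputo (2008). The relaxation time of the swap chain for sparse regular margins was found by Tikhomirov and Youssef (2023); Lemma 3 is an estimate of the same kind. Recursion (3) below is a limiting case of the classical recurrence for the coefficients of Jack polynomials [see Macdonald (1995), Chapter VI]. The estimator on each segment is the acceptance ratio of Bennett (1976), applied to trajectories as in Crooks (2000). The use of relative entropy to measure the cost of importance sampling follows Chatterjee and Diaconis (2018).

We stress that our estimator is not the one of Chen et al. (2005) and is not claimed to be unbiased. What we extend is the complexity guarantee.

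Section 2 constructs the sequence of row sums and the importance samplers. Section 3 presents the Markov chain and the algorithm. Section 4 collects two efficiency estimates, and Section 5 proves Theorem 2.

**2. Counting, sorting and importance sampling.** Zero margins can be deleted, so we take $m,n\le d$. By transposing and reordering, we assume that $m\le n$ and $r_1\ge\dots\ge r_m$. The greedy construction behind the Gale–Ryser theorem finds a table, or shows that none exists, in $O(d^2)$ operations. We therefore assume that one exists. We also assume that $d$ exceeds a large absolute constant, since smaller instances can be enumerated.

*Notational convention.* Fix $\varepsilon\in(0,1)$ and put
$$\kappa=\min(m,n,d^{1/2}),\qquad L=\log(d/\varepsilon).$$
The letter $C$, and the constants in $O(\cdot)$, denote absolute constants. The column sums remain fixed. We write $\Omega(\mathbf s)$ for the set of tables with row sums $\mathbf s$, $\mu(\mathbf s)$ for its size, and $\pi_{\mathbf s}$ for its uniform law. The vector $\mathbf s$ is nonincreasing and may have zero entries. An operation is an arithmetic operation on real numbers, a comparison, a memory access, or the generation of a uniform or exponential variable. Tables are stored through their ones, with $O(L)$ operations per lookup or update.

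2.1. *Counting binary tables via moves of the row sums.* An *inversion* of a table is a triple $(i,k,j)$ with $i<k$, $x_{ij}=0$ and $x_{kj}=1$. Its *length* is $k-i$. Let $B_{ik}$ be the number of inversions in rows $i,k$. Counting the zeros above each one gives
$$\sum_{i<k}B_{ik}=J(\mathbf s):=\sum_k ks_k-\sum_j\binom{c_j+1}{2}.$$
Thus the number of inversions depends only on the margins. We have $J(\mathbf s)\le d^2$, and for feasible $\mathbf s$, $J(\mathbf s)=0$ implies $\mu(\mathbf s)=1$.

A *move* at $\mathbf s$ is a triple $\omega=(a,b,t)$, with $a\ge b\ge t\ge1$, for which
$$\mathcal P_\omega=\{(i,k):i<k,\ s_i=a,\ s_k=b\}$$
is nonempty. It leads to the vector $\mathbf s^\omega$ obtained by replacing two entries $a,b$ by $a+t,b-t$ and sorting. Every move decreases $J$. Put
$$\Delta=a-b,\qquad \lambda_\omega=|\mathcal P_\omega|(\Delta+2t),\qquad \rho_\omega=\frac{\mu(\mathbf s^\omega)}{\mu(\mathbf s)},$$
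and, for integers $B\ge0$,
$$g_{\Delta,t}(B)=\frac{\binom{2B+\Delta}{B-t}}{\binom{2B+\Delta}{B}}=\frac{\binom Bt}{\binom{B+\Delta+t}{t}}\in[0,1].$$

Let $(i,k)\in\mathcal P_\omega$. Once the other rows are fixed, rows $i,k$ can be filled in $\binom{2B_{ik}+\Delta}{B_{ik}}$ ways. Comparing with the number of fillings that have sums $a+t,b-t$, we get
$$\rho_\omega=E_{\pi_{\mathbf s}}\,g_{\Delta,t}(B_{ik}).\tag{1}$$
Next, take $U=2B+\Delta$ and sum the identity $(U-2y)\binom Uy=(y+1)\binom U{y+1}-y\binom Uy$ over $0\le y<B$. This gives
$$\sum_{t\ge1}(\Delta+2t)\,g_{\Delta,t}(B)=B.\tag{2}$$
Together, (1) and (2) yield
$$\sum_\omega\lambda_\omega\rho_\omega=J(\mathbf s).\tag{3}$$

2.2. *Upward and downward samplers.* Fix a move $\omega$ with $\rho_\omega>0$, and view $\mathcal P_\omega$ as a graph on the rows. It is complete or complete bipartite on the rows that it meets.

An *upward step* from $x\in\Omega(\mathbf s)$ draws a uniform maximum matching $\mathcal M$ of $\mathcal P_\omega$. Its weight is
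$$w=\frac1{|\mathcal M|}\sum_{(i,k)\in\mathcal M}g_{\Delta,t}(B_{ik}(x)).$$
If $w=0$, the trajectory stops. Otherwise the step picks $(i,k)\in\mathcal M$ with probability proportional to its term in this sum. It picks $t$ inversions of these rows uniformly and moves their ones from row $k$ to row $i$. It then sorts the rows by their sums, breaking ties uniformly, to obtain $x'\in\Omega(\mathbf s^\omega)$.

A *downward step* from $x'$ draws $\mathcal M$ uniformly and then $(i,k)\in\mathcal M$ uniformly. It applies a uniform row permutation among those that give row sums $\mathbf s+t(\mathbf e_i-\mathbf e_k)$. It then picks $t$ columns uniformly among those with a one in row $i$ and a zero in row $k$, and moves these ones down. The result is $x\in\Omega(\mathbf s)$, and $w$ is computed from $x$ and $\mathcal M$.

Either step costs $O(dL)$ operations. An *outcome* $\xi$ lists $x$, $x'$ and all the choices made. The second formula for $g_{\Delta,t}$ shows that the probabilities of $\xi$ in the two directions satisfy
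$$w(\xi)\,Q^\uparrow_\omega(\xi\mid x)=Q^\downarrow_\omega(\xi\mid x').\tag{4}$$

Suppose that moves $\omega_1,\omega_2,\dots$ lead through feasible vectors $\mathbf s_0=\mathbf r,\mathbf s_1,\dots$. For a *segment* $[p,q]$, let $Q^\uparrow_{p,q}$ be the law of the upward trajectory started from $\pi_{\mathbf s_p}$. Let $Q^\downarrow_{p,q}$ be the law of the downward trajectory started from $\pi_{\mathbf s_q}$. Let $W$ be the product of the weights, and put $\rho_{p,q}=\mu(\mathbf s_q)/\mu(\mathbf s_p)$. By (4),
$$\frac{dQ^\downarrow_{p,q}}{dQ^\uparrow_{p,q}}=\frac W{\rho_{p,q}}.\tag{5}$$
We measure the difficulty of the segment by
$$\chi^2_{p,q}=\operatorname{Var}^\uparrow(W/\rho_{p,q}),\qquad \mathcal D_{p,q}=E^\downarrow\log(W/\rho_{p,q})\ge0.$$
For a single move we write $\chi^2_\omega$ and $\mathcal D_\omega$. Jensen's inequality and $w\le1$ give
$$\mathcal D_\omega\le\min\{\chi^2_\omega,\ \log(1/\rho_\omega)\}.\tag{6}$$

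2.3. *Choosing the moves with a random table.* The *guide* starts from a uniform table in $\Omega(\mathbf r)$. At $x\in\Omega(\mathbf s)$ with $J(\mathbf s)>0$, it selects a move and an outcome with probability
$$\frac{\lambda_\omega}{J(\mathbf s)}\,w(\xi)\,Q^\uparrow_\omega(\xi\mid x).\tag{7}$$
Each pair belongs to $\mathcal M$ with probability $|\mathcal M|/|\mathcal P_\omega|$. Hence (7) selects $(i,k,t)$ with probability $(\Delta+2t)g_{\Delta,t}(B_{ik})/J(\mathbf s)$, and these probabilities sum to one by (2).

To simulate a step, take the rows $i,k$ of a uniform inversion and draw $t$ using the terms of (2) as weights. Then move $t$ ones up and sort, as above. This costs $O(dL)$ operations.

The guide reaches $J=0$ after $T\le d^2$ moves. After that we append idle moves, which change nothing and have $w=\rho=1$. Note that $\mu(\mathbf r)=1/\rho_{0,T}$.

LEMMA 1. *The row sums of the guide form a Markov chain that makes the move $\omega$ with probability $\lambda_\omega\rho_\omega/J(\mathbf s)$. Moreover, for deterministic $p<q$,*
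$$E\,\mathcal D_{p,q}=\sum_{u=p+1}^qE\,\mathcal D_{\omega_u}.$$

PROOF. By (4) and (7), the probability of the first $q$ moves and outcomes is
$$\frac1{\mu(\mathbf r)}\prod_{u=1}^q\frac{\lambda_{\omega_u}}{J(\mathbf s_{u-1})}\,Q^\downarrow_{\omega_u}(\xi_u\mid x_u),$$
where idle moves contribute the factor one. Summing over the outcomes proves the first claim.

The formula also shows that, given $\omega_1,\dots,\omega_q$, the outcomes $\xi_{p+1},\dots,\xi_q$ have law $Q^\downarrow_{p,q}$. Therefore $E\mathcal D_{p,q}=\sum_{u=p+1}^q E\log(w(\xi_u)/\rho_{\omega_u})$. The same identity for $[u-1,u]$ identifies the $u$th term. □

**3. Regenerating tables and algorithm design.** The samplers of Section 2.2 need uniform starting tables. These are supplied by the following result, which we prove after stating the algorithm.

THEOREM 1. *For every feasible $\mathbf s$ there is a symmetric, positive semidefinite Markov kernel $R_{\mathbf s}$ on $\Omega(\mathbf s)$ with spectral gap at least $1/(CL^2)$. From any state, one step takes $O(\kappa dL)$ operations in expectation.*

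For a segment and a threshold $z>0$, declare an upward trajectory a *success* with probability $\min(1,W/z)$. Declare a downward trajectory a success with probability $\min(1,z/W)$. Let $\alpha$ and $\beta$ be the resulting success probabilities under $Q^\uparrow_{p,q}$ and $Q^\downarrow_{p,q}$. By (5),
$$z\alpha=E^\uparrow\min(W,z)=\rho_{p,q}\,\beta.\tag{8}$$
So it is enough to estimate $\alpha$ and $\beta$.

Set $\Lambda=\lceil C_1\kappa L^6\rceil$, $M=\lceil C_2\Lambda\varepsilon^{-2}\rceil$ and $N_0=2\lceil C_2L\rceil+1$, where $C_1,C_2$ are large absolute constants. A *refresh* of a table consists of $\lceil C_2L^3\rceil$ steps of $R_{\mathbf s}$. A *long refresh* consists of $\lceil C_2L^2\Lambda\rceil$ steps. A *trial* from a table runs a trajectory from a copy of it and then refreshes the table itself. To *descend* from a table, we perform downward trials until one succeeds, and apply a long refresh to the final table of that trajectory.

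The procedure $\mathrm{SEGMENT}(p,q,X)$ takes $X\in\Omega(\mathbf s_q)$. It returns an estimate of $\rho_{p,q}$ and a table in $\Omega(\mathbf s_p)$.

(a) Perform $N_0$ downward trials from $X$. Let $z$ be the median of the values $2^{\lceil\log_2W\rceil}$.

(b) Descend from $X$ to a table $Y$, perform $N_0$ upward trials from $Y$, and discard $Y$. *Reject* the segment if $q-p>1$ and the fraction of successes is below $e^{-9}$.

(c) If the segment is rejected, put $h=(p+q)/2$. Call $\mathrm{SEGMENT}(h,q,X)$, and then call $\mathrm{SEGMENT}(p,h,\cdot)$ on the table returned. Return the product of the two estimates and the last table.

(d) Otherwise, count the number $N^\downarrow$ of downward trials from $X$ needed for $M$ successes. Descend to a new table $Y$ and discard $X$. Count the number $N^\uparrow$ of upward trials from $Y$ needed for $M$ successes. Return $zN^\downarrow/N^\uparrow$ and $Y$.

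ALGORITHM 1.

STEP 1. Construct a table in $\Omega(\mathbf r)$ and apply $\lceil C_2dL^3\rceil$ steps of $R_{\mathbf r}$.

STEP 2. Run the guide from this table and record its moves. Let $q$ be the least power of two with $q\ge\max(T,1)$.

STEP 3. Call $\mathrm{SEGMENT}(0,q,X)$, where $X$ is the unique table in $\Omega(\mathbf s_q)$. Output the reciprocal of the estimate.

We turn to Theorem 1. The next two lemmas concern the uniform law on binary tables of any size with any feasible margins. Norms and inner products refer to this law.

For a pair $e$ of rows, a *trade* resamples these two rows given the others. Let $D_ef=f-E[f\mid\text{rows outside }e]$, which is an orthogonal projection. For a set $V$ of rows, put $H_V=\sum_{e\subseteq V}D_e$, and write $H$ when $V$ contains all the rows. A *swap* flips a $2\times2$ submatrix equal to $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Swaps connect all tables with given margins [Ryser (1957)], so every centered $f$ has the form $Hu$.

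Theorem 5.1 of Fu, Qin and Wang (2026) states that, for three rows and any feasible margins,
$$\sum_{i=1}^3\operatorname{Var}\big(E[f\mid\text{row }i]\big)\le2\operatorname{Var}f.$$
Equivalently, the positive eigenvalues of $H$ for three rows are at least one. By conditioning on the other rows, $H_S^2-H_S$ is positive semidefinite for every triple $S$ of rows in a larger table. Projections $D_e,D_{e'}$ for disjoint pairs commute, since the two pairs are resampled independently given their column totals. Hence every term on the right of
$$H_V^2=\sum_{e\subseteq V}D_e+\sum_{S\subseteq V,\ |S|=3}(H_S^2-H_S)+\sum_{e,e'\subseteq V,\ e\cap e'=\emptyset}D_eD_{e'}\tag{9}$$
is positive semidefinite.

LEMMA 2. (i) *Let $V$ be a set of rows and $G=H-H_V$. Then*
$$(\operatorname{Var}f)^{1/2}\le\big\|f-E[f\mid\text{rows outside }V]\big\|+\big(5\langle f,(I-e^{-G})f\rangle\big)^{1/2}.$$

(ii) *Let $\mathcal M$ be a matching of rows, and let $\varphi_e$ depend only on the rows in $e$. Then*
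$$\operatorname{Var}\Big(\sum_{e\in\mathcal M}\varphi_e\Big)\le5\sum_{e\in\mathcal M}\operatorname{Var}\varphi_e.$$

PROOF. In both parts we use that $H_Vu$ is orthogonal to every function of the rows outside $V$.

For (i), take $f=Hu$ centered. By (9), $\|H_Vu\|\le\|f\|$ and $\langle u,Gu\rangle\le\|f\|^2$. In particular $\|Gu\|\le2\|f\|$. Since $x^2\le(1-e^{-x})(x+x^2)$ for $x\ge0$, Cauchy–Schwarz in an eigenbasis of $G$ gives
$$\langle f,Gu\rangle^2\le5\|f\|^2\langle f,(I-e^{-G})f\rangle.$$
Now apply these bounds to $\|f\|^2=\langle f,H_Vu\rangle+\langle f,Gu\rangle$.

For (ii), center the $\varphi_e$ and write $f=\sum\varphi_e=Hu$. Partition the rows into $N$ groups, namely the pairs of $\mathcal M$ and the remaining single rows. We may assume $N\ge2$. Let $V_1,\dots,V_N$ be the complements of the groups, and put $H_0=\sum_{e\in\mathcal M}D_e$. Then $\sum_pH_{V_p}=(N-2)H+H_0$. By (9),
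$$\|H_0u\|\le\|f\|,\qquad\sum_p\|H_{V_p}u\|^2\le(N-1)\|f\|^2.$$
Expanding the squares, we find
$$\sum_p\|f-H_{V_p}u\|^2\le\big(N-2(N-2)+2+N-1\big)\|f\|^2=5\|f\|^2.$$
If $e$ is the $p$th group, then $\langle\varphi_e,f\rangle=\langle\varphi_e,f-H_{V_p}u\rangle$. Sum over $e$ and use Cauchy–Schwarz. □

LEMMA 3. *Suppose that the tables have $d'>0$ ones, and that the product $P$ of the largest row sum and the largest column sum is at most $d'/50$. Then the continuous-time chain that performs each available swap at rate one has spectral gap at least $d'/2$.*

PROOF. For a $2\times2$ rectangle $\sigma$, let $\nabla_\sigma u(x)=u(x)-u(x^\sigma)$. Here $x^\sigma$ results from the swap at $\sigma$ if it is available, and equals $x$ otherwise. Put $\Gamma=\sum_\sigma\nabla_\sigma$ and
$$A=E\sum_\sigma(\nabla_\sigma u)^2=2\langle u,\Gamma u\rangle.$$
Expand $\|\Gamma u\|^2$. The diagonal terms are nonnegative. So are the terms from rectangles without a common cell, whose operators commute and are positive semidefinite. There remain the pairs of distinct, available, overlapping swaps. Call such a pair *good* if both swaps lie in a $3\times3$ submatrix that is a permutation matrix. This submatrix is then unique.

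Fix three rows, three columns and all entries outside their intersection. On the six permutation matrices, the swaps form the graph $K_{3,3}$, whose Laplacian $\Gamma_0$ satisfies $\Gamma_0^2\ge3\Gamma_0$. On these six states, the cross terms therefore total at least half of the diagonal terms.

An available swap extends to a $3\times3$ permutation matrix by any third one, with two exceptions. The row of that one must have no one in the columns of the swap, and its column must have no one in the rows of the swap. This excludes at most $4P$ ones. So the good pairs contribute at least $(d'-4P)A/2$.

Each swap belongs to at most $10P$ other overlapping pairs. At most $8P$ share one of its two ones, and at most $2P$ share one of its two zeros. By $2|ab|\le a^2+b^2$, these pairs contribute at least $-10PA$. Thus $\|\Gamma u\|^2\ge(d'-24P)\langle u,\Gamma u\rangle$, and connectivity completes the proof. □

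PROOF OF THEOREM 1. We define nested submatrices, starting from the whole table $Z_0$. Suppose that $Z_{2h}$ has $d_h>0$ ones, and put $K_h=\lceil10d_h^{1/2}\rceil$. Delete its $K_h$ rows of largest sum to get $Z_{2h+1}$. From that submatrix, delete the $K_h$ columns of largest sum to get $Z_{2h+2}$. Break ties by index, and delete all the lines if there are fewer than $K_h$.

Stop as soon as $d_{h+1}=0$ or $d_{h+1}\ge d_h/2$, and call $Z_{2h+2}$ the *core*. Its line sums are at most $d_h/K_h\le d_h^{1/2}/10$. So it is zero or satisfies the hypothesis of Lemma 3. Its index is less than $\nu=\lfloor2\log_2d\rfloor+3$. Later submatrices are taken to be empty.

Changing the entries inside $Z_j$ while keeping its margins does not change the margins of $Z_0,\dots,Z_j$. It therefore does not change the positions of $Z_0,\dots,Z_{j+1}$ or the stopping decisions made up to $Z_j$. The position of $Z_j$ and the entries outside it thus define a partition $\mathcal F_j$ of $\Omega(\mathbf s)$. Each class is a full set of subtables with fixed margins, and $\mathcal F_{j+1}$ refines $\mathcal F_j$.

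Define a kernel $R_j$ on each class of $\mathcal F_j$ as follows.

- If $Z_j$ precedes the core, run trades within $Z_j$ for one unit of time. Use rows when $j$ is even and columns when $j$ is odd. Each pair containing a line deleted at this stage has rate one.
- If $Z_j$ is a core with $d'>0$ ones, run the chain of Lemma 3 for time $2/d'$.
- Otherwise, do nothing.

Each $R_j$ is symmetric and positive semidefinite. Let $R_{\mathbf s}$ be the average of $R_0,\dots,R_{\nu-1}$.

Put $v_j=\|f-E[f\mid\mathcal F_j]\|$. Apply Lemma 2(i), its transpose, or Lemma 3 on each class, and then use Minkowski's inequality. This gives
$$v_j\le v_{j+1}+\big(5\langle f,(I-R_j)f\rangle\big)^{1/2}.$$
Since $v_\nu=0$, we obtain $\operatorname{Var}f\le5\nu^2\langle f,(I-R_{\mathbf s})f\rangle$. This proves the gap bound.

Finding $Z_j$ costs $O(dL)$ operations, using bucket sorting. The core chain tries each pair of ones at rate one, so it makes $O(d')$ attempts on average.

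A trade whose lighter line has sum $b$ costs $O((b+1)L)$. Indeed, scan that line to find its $B$ ones that are not shared with the other line. Then sample without replacement from the union of the two supports, skipping shared positions, until $B$ positions have been chosen. This takes at most $b$ draws. The trades involving any one deleted line therefore cost $O(dL)$ on average.

At most $11d^{1/2}$ lines are deleted at any stage. If $m\le10d^{1/2}$, all $m$ rows are deleted at once and the later stages are trivial. In both cases the expected cost is $O(\kappa dL)$. □

**4. Efficiency estimates for two-sided importance sampling.** We first relate the success probabilities on a segment to its relative entropy and its relative variance. We drop the subscripts $p,q$.

LEMMA 4. *Suppose that*
$$Q^\downarrow(W\le z)\ge\tfrac14,\qquad Q^\downarrow(W>z/2)\ge\tfrac14.\tag{10}$$
*Then*
$$\beta\ge\frac14,\qquad \alpha\ge\max\Big\{e^{-4\mathcal D-4},\ \frac1{32(1+\chi^2)}\Big\}.$$
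*Conditionally on success, the final table of a downward trajectory has density at most $1/\alpha$ with respect to $\pi_{\mathbf s_p}$.*

PROOF. The first condition in (10) gives $\beta\ge1/4$, so $\alpha\ge\rho/(4z)$ by (8). From (5),
$$E^\downarrow(W/\rho)=1+\chi^2,\qquad E^\downarrow\log^+(W/\rho)\le\mathcal D+1/e.$$
The second condition and Markov's inequality give $z/\rho\le8(1+\chi^2)$ and $z/\rho\le2e^{4\mathcal D+4/e}$. Both bounds on $\alpha$ follow.

By (5) and (8), a successful downward trajectory has density $\min(1,W/z)/\alpha$ with respect to $Q^\uparrow$. Under $Q^\uparrow$, the table at $\mathbf s_p$ is uniform. □

The next estimate lets us reuse one table for many trials.

LEMMA 5. *Let $X'$ be obtained from $X$ by $k$ steps of $R_{\mathbf s}$, using fresh randomness, and let $\gamma$ be the spectral gap.*

(i) *If $X$ has density at most $e^A$ with respect to $\pi_{\mathbf s}$, then $X'$ is within $e^{A/2-\gamma k}$ of uniform in total variation.*

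(ii) *Suppose that $X$ is uniform and that $Z$, which may depend on $X$, takes at most $e^A$ values. Then $(Z,X')$ is within $e^{A/2-\gamma k}$ of the pair formed by $Z$ and an independent uniform table.*

PROOF. In (i), the centered density has $L^2$ norm at most $e^{A/2}$, and each step multiplies this norm by at most $1-\gamma$. In (ii), the density of $X$ given $Z=y$ is at most $1/P(Z=y)$. Apply (i) and use $\sum_yP(Z=y)^{1/2}\le e^{A/2}$. □

**5. Complexity analysis.** We can now state the main result.

THEOREM 2. *Let $\mathbf r\in\mathbb Z^m$ and $\mathbf c\in\mathbb Z^n$ be any positive margins with total $d$, and let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. There is a randomized algorithm whose output $\widehat\mu$ satisfies*
$$P\big(|\widehat\mu-\mu(\mathbf r,\mathbf c)|\le\varepsilon\mu(\mathbf r,\mathbf c)\big)\ge1-\delta$$
*and which uses*
$$O\big(\min(m,n,d^{1/2})\,d^2\,\varepsilon^{-2}\log^{16}(d/\varepsilon)\,\log(\delta^{-1})\big)$$
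*operations. The implied constant is absolute.*

The main task is to bound the total relative entropy of the guide's moves. We begin with a concentration estimate, whose proof is postponed.

LEMMA 6. *For every feasible $\mathbf s$ and $i<k$, there is an integer $y_*\ge0$ such that*
$$\pi_{\mathbf s}\Big(|B_{ik}-y_*|>C\big((y_*L)^{1/2}+L\big)\Big)\le d^{-20}.$$

Call a move *active* if $\rho_\omega\ge d^{-8}$. Let $\ell(\mathbf s)$ be the largest value of $k-i$ over all active $\omega$ and all $(i,k)\in\mathcal P_\omega$. Put $\ell(\mathbf s)=0$ if no move is active.

LEMMA 7. *For every feasible $\mathbf s$,*
$$\sum_{\omega\ \mathrm{active}}\lambda_\omega\rho_\omega\chi^2_\omega\le C\kappa L^3\ell(\mathbf s).$$

PROOF. Fix the values $a,b$. By symmetry, $B=B_{ik}$ has the same law for all pairs of rows with these sums. Write $g_t=g_{\Delta,t}$ and $\rho_t=Eg_t(B)$. We first show that
$$\sum_{t:\ \rho_t\ge d^{-8}}(\Delta+2t)\frac{\operatorname{Var}g_t(B)}{\rho_t}\le CL^3.\tag{11}$$

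Let $B_\pm=y_*\pm h$, where $h$ is the deviation in Lemma 6, rounded up. The function $g_t$ is nondecreasing, with values in $[0,1]$. Values of $B$ outside $[B_-,B_+]$ contribute at most $d^{-20}$ to each second moment below. Since $\sum_{t\le b}(\Delta+2t)\le2d^2$, they contribute at most $2d^{-10}$ to (11).

Let $C_0$ be a large constant. If $y_*\le C_0L^3$, we use $Eg_t(B)^2\le g_t(B_+)\rho_t+d^{-20}$. By (2), the sum in (11) is then at most $B_++1=O(L^3)$.

Suppose instead that $y_*>C_0L^3$. For each $t$ in the sum, $g_t(B_+)\ge\rho_t-d^{-20}\ge d^{-9}$, so $t\le B_+$. For $y\ge t$,
$$-\log g_t(y)=\sum_{u=0}^{t-1}\log\Big(1+\frac{\Delta+t}{y-u}\Big).$$
Taking $y=B_+$ gives $t^2\le18LB_+$. For large $C_0$, both $t$ and $h$ are therefore at most $y_*/4$. Hence $(B_+-u)/(B_--u)\le1+4h/y_*$ for $u<t$. Since $\log(1+\theta x)\le\theta\log(1+x)$ for $\theta\ge1$, we obtain
$$\log\frac{g_t(B_+)}{g_t(B_-)}\le\eta:=\frac{36Lh}{y_*}=O\big(L^{3/2}y_*^{-1/2}\big),$$
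and $\eta\le1$ for large $C_0$. Also $g_t(B_-)\le2\rho_t$. It follows that
$$\operatorname{Var}g_t(B)\le E\big(g_t(B)-g_t(B_-)\big)^2\le16\eta^2\rho_t^2+d^{-20}.$$
By (2), $\sum_t(\Delta+2t)\rho_t=EB\le2y_*$. This proves (11).

Let $m_a$ be the number of rows with sum $a$. A maximum matching satisfies $|\mathcal P_\omega|/|\mathcal M|\le\max(m_a,m_b)$. Given $\mathcal M$, the weight $w$ has mean $\rho_\omega$, so Lemma 2(ii) gives
$$\operatorname{Var}^\uparrow w\le\frac{5\operatorname{Var}g_t(B)}{|\mathcal M|}.$$
By (11), the active moves with values $a,b$ contribute at most $CL^3\max(m_a,m_b)$ to the sum in the lemma.

Fix a value $a$ and a row with that sum. Every row whose sum occurs together with $a$ in an active move lies within distance $\ell(\mathbf s)$ of this row. There are at most $3\ell(\mathbf s)$ such rows. Finally, $\mathbf s$ has at most $\min(m,(2d)^{1/2}+1)\le3\kappa$ distinct entries. Summing over them completes the proof. □

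Next we show that long inversions disappear quickly. Run the chain of Lemma 1 in continuous time, making the move $\omega$ at rate $\lambda_\omega\rho_\omega$. Denote it by $\mathbf S(\tau)$. By (3), its total jump rate is $J(\mathbf S(\tau))$.

LEMMA 8. *We have*
$$E\int_0^\infty\ell(\mathbf S(\tau))\,d\tau=O(L^2),\qquad ET=O(dL^2).$$

PROOF. We realize $\mathbf S$ as the row sums of a table whose ones never move downward. Start from a uniform table. For each $(i,k,t)$, at rate $(\Delta+2t)g_{\Delta,t}(B_{ik})$, move up the ones of $t$ uniformly chosen inversions of rows $i,k$.

Then restore the order of the row sums without permuting rows. While some row has a smaller sum than the next row, take the first such pair and let $v$ be the difference. Move up the ones of $v$ uniformly chosen inversions of this pair, which exchanges the two sums. Given the other rows, this sends a uniform filling of the pair to a uniform filling, and the two sets of fillings have the same size. So it preserves uniformity.

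The total jump rate $J(\mathbf s)$ depends only on the row sums. Starting from $\pi_{\mathbf s}$, the probability that the next jump uses $(i,k,t)$ and produces a specified table, before reordering, is $(\Delta+2t)/(J(\mathbf s)\mu(\mathbf s))$. This does not depend on the table. By induction, the row sums have the law of $\mathbf S$, and the table at time $\tau$ is uniform given $\mathbf S(\tau)$.

Label the ones and zeros, so that they are exchanged within their columns. By (2), the one and the zero of any given inversion are exchanged at rate at least
$$\sum_t(\Delta+2t)\,g_{\Delta,t}(B)\,\frac tB\ge1.$$
Consider a labeled one in row $k$ of column $j$, and call $y=k-c_j$ its *excess*. If $y\ge1$, the first $c_j+\lfloor y/2\rfloor$ rows lie above it and contain at least $y/2$ zeros of that column. For $h>0$, the quantity $yI(y\ge h)$ therefore never increases, and falls to at most half its value at rate at least $h/2$. Consequently $P(y\ge h\text{ at time }\tau)\le me^{-h\tau/4}$. By symmetry, the same bound holds for the excess $c_j+1-i$ of a labeled zero in row $i$.

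In an inversion of length at least $D$, one of the two excesses is at least $D/2$. Such an inversion thus exists at time $\tau$ with probability at most $d^3e^{-D\tau/8}$. If $\ell(\mathbf s)\ge D$, then by (1) a uniform table in $\Omega(\mathbf s)$ has such an inversion with probability at least $d^{-8}$. Hence
$$P\big(\ell(\mathbf S(\tau))\ge D\big)\le\min\{1,\ d^{11}e^{-D\tau/8}\}.$$
The integral over $\tau$ is $O(L/D)$, and summing over $1\le D\le m$ proves the first claim.

The same calculation applies to the length of the longest inversion, and $J$ is at most $d$ times that length. Since $ET=E\int_0^\infty J(\mathbf S(\tau))\,d\tau$, the second claim follows. □

The segments that Algorithm 1 can visit are dyadic, that is, of the form $[u2^h,(u+1)2^h]$, and lie in $[0,2d^2]$.

PROPOSITION 1. *If $C_1$ is large enough, then with probability at least $0.96$ the guide satisfies*
$$T\le CdL^2,\qquad\sum_{u\le T}\chi^2_{\omega_u}\le\Lambda,\qquad\sum_{[p,q]}\mathcal D_{p,q}\le\Lambda,\tag{12}$$
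*where the last sum is over the dyadic segments in $[0,2d^2]$.*

PROOF. By Lemmas 7 and 8,
$$E\sum_{u\le T}\chi^2_{\omega_u}I(\omega_u\text{ active})\le C\kappa L^3\,E\int_0^\infty\ell(\mathbf S(\tau))\,d\tau=O(\kappa L^5).$$
At every state $\sum_\omega\lambda_\omega\le d^4$, and $T\le d^2$. So the guide makes an inactive move with probability at most $d^{-2}$. By (6), inactive moves contribute at most $8Ld^{-2}$ to $E\sum_u\mathcal D_{\omega_u}$, and this expectation is $O(\kappa L^5)$.

Each move lies in $O(L)$ of the dyadic segments. Lemma 1 therefore bounds the expectation of the last sum in (12) by $O(\kappa L^6)$. Markov's inequality finishes the proof. □

PROOF OF THEOREM 2. We analyze one run of Algorithm 1. Since $\mu(\mathbf r)\le m^d$, Theorem 1 and Lemma 5(i) show that Step 1 produces a table within $0.01$ of uniform. Thus (12) holds with probability at least $0.95$. Fix a sequence of moves for which it holds.

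*An ideal run.* Suppose first that every trial starts from an independent uniform table. Since $N_0\ge C_2L$, Hoeffding's inequality and a union bound over the $O(d^2)$ segments give the following with probability at least $0.99$. On every visited segment, $z$ satisfies (10), and the fraction of successes in (b) is within $e^{-10}$ of $\alpha$. Condition on results of (a) and (b) with these properties. The counts in (d) are then independent negative binomial variables.

If $\mathcal D_{p,q}\le1$, Lemma 4 gives $\alpha\ge e^{-8}$, so the segment is not rejected. By (12), at most $\Lambda$ segments are rejected, and at most $\Lambda+1$ reach (d). The latter partition the sequence of moves. Each has $\beta\ge1/4$. Each either has $\alpha\ge e^{-10}$, or is a single move with $1/\alpha\le32(1+\chi_\omega^2)$.

By (8), the output divided by $\mu(\mathbf r)$ equals $\Pi^\uparrow/\Pi^\downarrow$, where
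$$\Pi^\uparrow=\prod\frac{\alpha N^\uparrow}{M},\qquad\Pi^\downarrow=\prod\frac{\beta N^\downarrow}{M},$$
and the products run over the segments that reach (d). Each factor has mean one and variance at most $1/M$. Each product therefore has mean one and variance at most
$$(1+1/M)^{\Lambda+1}-1\le\varepsilon^2/1000.$$
With probability at least $0.98$, both products are within $\varepsilon/3$ of one. The output then has relative error at most $\varepsilon$.

By (12), the expected number of trials is $O(\Lambda M)$. The expected total number of upward and downward steps is $O(N_0L(T+1)+M(T+\Lambda))$. There are $O(\Lambda)$ long refreshes. With probability at least $0.99$, these counts are within constant multiples of the stated bounds.

*Comparison with the actual run.* We couple the two runs trial by trial, keeping the current table uniform given the results recorded so far.

A trial in (a) records $\lceil\log_2W\rceil$. This takes $O(d^3)$ values, because every downward weight lies in $[2^{-d}/d,1]$. Every other trial records whether it succeeds. For a descent trial in (b), we also include in the record the number of upward successes subsequently obtained from $Y$. This is all that is retained from $Y$, and it depends only on the table before its refresh and on independent randomness.

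By Lemma 5(ii), each refresh restores uniformity given the record, up to a total variation error $(\varepsilon/d)^{20}$. For a descent, Lemma 4 and (12) bound the density of the new table by $e^{4\Lambda+4}$. By Lemma 5(i), the long refresh makes it uniform up to the same error. The number of trials is at most $(d/\varepsilon)^{10}$ on the event considered above, so these errors total less than $0.01$.

*The cost.* A refresh takes $O(\kappa dL^4)$ operations in expectation. All the refreshes together therefore cost
$$O(\Lambda M\kappa dL^4)=O(\kappa^3d\,\varepsilon^{-2}L^{16}).$$
The long refreshes cost $O(\kappa^3dL^{15})$. The upward and downward steps, at $O(dL)$ each, cost $O(\kappa d^2\varepsilon^{-2}L^{13})$. Steps 1 and 2 cost $O(\kappa d^2L^4)$. Since $\kappa^2\le d$, each of these bounds is $O(\kappa d^2\varepsilon^{-2}L^{16})$.

Stop the run, with output zero, if it exceeds a sufficiently large multiple of this bound. By Markov's inequality and the estimates above, the truncated run has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $O(\log(\delta^{-1}))$ independent truncated runs has the accuracy and cost stated in the theorem. □

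We have not optimized the constants or the power of the logarithm, and we make no claim about performance on tables of practical size. It remains to prove the concentration estimate.

PROOF OF LEMMA 6. A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. The elementary symmetric polynomials $e_k$ are stable. Products of stable polynomials are stable, and differentiating or setting a variable to zero gives a stable polynomial or zero [see Wagner (2011)].

Put $a=s_i$, $b=s_k$ and $\Delta=a-b$. From $\prod_je_{c_j}(z_1,\dots,z_m)$, extract the coefficient of $z_h^{s_h}$ for every $h\ne i,k$. This leaves the nonzero stable polynomial
$$F(x,y)=\sum_vA_v\,(xy)^v(x+y)^{a+b-2v}.$$
Here $A_v$ counts the fillings of the other rows whose residual column sums lie in $\{0,1,2\}$, with exactly $v$ of them equal to two.

By homogeneity and stability, $F(x,1)\ne0$ for nonreal $x$. Every nonreal $\zeta$ equals $x/(1+x)^2$ for some nonreal $x$. Hence $\sum_vA_v\zeta^v$ has only real zeros. (This is the standard passage from a palindromic polynomial to its $\gamma$-polynomial.) Newton's inequalities, applied to the reversed polynomial, show that $u!\,A_{\lfloor(a+b)/2\rfloor-u}$ is log-concave in $u$ and has no internal zeros.

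The law $p(y)=\pi_{\mathbf s}(B_{ik}=y)$ is proportional to $A_{b-y}\binom{2y+\Delta}{y}$. Its support is therefore an interval, on which
$$\frac{p(y+1)}{p(y)}=\psi(y)\Big(\frac1{y+1}+\frac1{y+\Delta+1}\Big)\theta(y),\qquad\theta(y)=\frac{2y+\Delta+1}{2y+2\lfloor\Delta/2\rfloor+2},$$
with $\psi$ nonincreasing.

Put $\widetilde p(y)=p(y)/\prod_{u<y}\theta(u)$. Since $(u+1)/(u+2)\le\theta(u)\le1$, we have $p(y)\le\widetilde p(y)\le d+1$. Differentiation shows that $x^{1/2}(1/x+1/(x+\Delta))$ is nonincreasing for $x>0$. So $(y+1)^{1/2}\,\widetilde p(y+1)/\widetilde p(y)$ is nonincreasing.

Let $y_*$ maximize $\widetilde p$. Comparing each successive ratio with the one next to $y_*$, we get, within the support,
$$\frac{\widetilde p(y_*+h)}{\widetilde p(y_*)}\le\prod_{u=0}^{h-1}\Big(\frac{y_*+1}{y_*+1+u}\Big)^{1/2},\qquad\frac{\widetilde p(y_*-h)}{\widetilde p(y_*)}\le\prod_{u=0}^{h-1}\Big(1-\frac u{y_*}\Big)^{1/2}.$$
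Therefore
$$p(y_*\pm h)\le(d+1)\exp\Big(-\frac{h(h-1)}{4(y_*+h)}\Big).$$
Summing over the at most $d+1$ values of $B_{ik}$ proves the lemma. □
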